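# The Price of a Common Number of Knots in Generalized Additive Models, and a Random-Lattice Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cross-validated spline estimates of an additive response function with canonical link. For equispaced knots, degree $d$, $p\ge2$ covariates and Hölder smoothness $\nu\le d$, making all components share one number of knots multiplies the loss by $n^{\gamma+o(1)}$ in the worst case, where $\gamma=(p-1)/\{(2d+2)(p-1)+2\nu+1\}$. We then take degree zero, knots at sample quantiles, and a fixed piecewise smooth response with $J$ jumps. Under a Diophantine condition on the quantile levels of the jumps, the selected common number and its loss have a joint limit law, given by a minimum over a Haar-random lattice in $\mathbb R^{J+1}$. The condition holds for almost all levels and is necessary when $J=1$.

*Key words and phrases:* additive spline, cross-validation, sample quantiles, Diophantine approximation, random lattice.

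## 1. Introduction

Burman [4] proved that cross-validation picks an asymptotically optimal number of knots for Stone's [16] spline estimate of a generalized additive model. He considered two lists of candidates. In the first, each of the $p$ components has its own number of knots. In the second, which is much cheaper to search, one number serves them all. He also recommended sample quantiles as knots. His theorem compares the selected estimate with the best estimate *on the same list*. How much is lost by using the shorter list, and what does cross-validation select from it?

If the spline spaces were nested, little would be lost. Giving every component the largest of the separate numbers would reduce the bias and multiply the dimension by at most $p$. But $k'$ equal cells refine $k$ equal cells only when $k$ divides $k'$, and the answer turns out to be arithmetic. We obtain it when the link is canonical and the response function is additive.

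For equispaced knots of any degree $d$ and components of Hölder smoothness at most $d$, we find the exact exponent of the worst-case price (Theorem 3.1). It is positive whenever $p\ge2$.

We then consider splines of degree zero with knots at sample quantiles, and a piecewise smooth response with $J$ jumps. Here cross-validation looks for a common denominator that approximates all the empirical quantile levels of the jumps. Under a Diophantine condition on the true levels, it finds the loss-minimizing number of knots with probability tending to one. That number is of order $n^{J/(2J+1)}$, the loss is of order $n^{-(J+1)/(2J+1)}$, and their joint *sampling distribution* converges to a functional of a random lattice (Theorem 3.2).

For one jump the condition is necessary and sufficient. A jump at a rational level, such as the median, slows the rate to $n^{-1/2}$ (Theorem 3.3). With one jump per covariate, at almost any levels, separate numbers give the rate $n^{-2/3}$ and a common number gives $n^{-(p+1)/(2p+1)}$ (Corollary 3.4). Thus the shorter list makes the rate depend on the dimension again.

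The optimality theory of Li [11], Burman [4] and the later work surveyed in [1] compares estimates within one list. The known limit theory for cross-validated parameters is of a different kind. It gives normal limits for bandwidths (Härdle, Hall and Marron [8]; see van Es [19] for nonsmooth densities) and a Brownian approximation to the criterion for nested series estimates (Maillard [12]). Cattaneo, Crump, Farrell and Feng [5] find the optimal number of quantile bins for smooth responses. Free-knot methods such as [3] locate the jumps directly and are not considered here.

The closest ideas come from number theory. Kargaev and Zhigljavsky [9] and Marklof [13] obtain limit laws for rational approximation of a uniformly distributed point, and we use the lattice formulation found in [13]. Our point is fixed and is perturbed only by sampling noise of size $n^{-1/2}$. To handle this we adapt a two-step argument of Kleinbock and Margulis [10]. For planar lattices, finer equidistribution estimates are given by Strömbergsson [17].

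Section 2 describes the model and Section 3 gives the main results. Section 4 states the technical lemmas. The main results are proved in Section 5 and the lemmas in Section 6.

## 2. The Model and Additive Splines

Let $(X_m,Y_m)$, $m=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. Write $G$ for the law of $X$ and $G_n$ for its empirical law.

**Condition 1.** *We have $E(Y\mid X=x)=b'(f(x))$ and $\operatorname{Var}(Y\mid X=x)=\sigma^2b''(f(x))$, where $\sigma>0$ and $f(x)=\sum_i f_i(x_i)$ with bounded $f_i$. The known function $b\in C^3(\mathbb R)$ satisfies $b''>0$ and $|b'''|\le Cb''$. Also $\sup_xE(|Y|^r\mid X=x)<\infty$ for every $r\ge1$.*

**Condition 2.** *$G$ has a positive Lipschitz density $g$ on $[0,1]^p$.*

Normal, binomial-logit and Poisson regression are covered. The loss of a function $h$ is
$$D(h)=\int\kappa(f,h)\,dG,\qquad \kappa(u,v)=b(v)-b(u)-b'(u)(v-u).$$
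For the estimates below this is $-L_n$ in the notation of [4].

For $\mathbf k=(k_1,\dots,k_p)$, divide the $i$th axis into $k_i$ cells. Let $S_{\mathbf k}$ consist of the sums of univariate splines of degree $d$ with simple knots at the cell boundaries. Its dimension is $\lambda_{\mathbf k}=\sum_i k_i+p(d-1)+1$. Following [4], we call $k_i$ the number of knots. There are two placements.

* *Equispaced knots* are the points $l/k_i$.
* *Quantile knots* are the order statistics of the $i$th covariate of ranks $\lceil nl/k_i\rceil$, $0<l<k_i$. We use them only with $d=0$ and with cells closed on the right.

The second procedure is invariant under increasing transformations of the covariates. When discussing it we therefore assume, without loss of generality, that **the marginals of $G$ are uniform**. The numbers $\theta_j$ in the next condition are then quantile levels.

**Condition 3.** *There are $J\ge1$ distinct pairs $(i(j),\theta_j)$ with $0<\theta_j<1$, numbers $\beta_j\ne0$, and functions $\phi_i\in C^1[0,1]$ such that*
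$$f_i(t)=\phi_i(t)+\sum_{j:\,i(j)=i}\beta_j1\{t>\theta_j\}.$$

## 3. Cross-Validated Estimates and Their Losses

Let $\hat s_{\mathbf k}$ maximize
$$l_n(h)=n^{-1}\sum_m\{Y_mh(X_m)-b(h(X_m))\}$$
over $S_{\mathbf k}$. Let $\hat s_{\mathbf km}$ be the estimate with the same knots and observation $m$ deleted. Put
$$CV(\mathbf k)=n^{-1}\sum_m\{Y_m\hat s_{\mathbf km}(X_m)-b(\hat s_{\mathbf km}(X_m))\}.$$
Fix $0<\alpha<1/(4d+3)$ and let $K_n=\lfloor n^{1-\alpha}\rfloor$. The *separate list* is $\{1,\dots,K_n\}^p$. The *common list* consists of its members $(k,\dots,k)$, which we denote by $k$. All the estimates exist with probability tending to one (Lemma 4.3).

Let $D_{\rm sep}$ and $D_{\rm com}$ be the losses of the estimates that maximize $CV$ over the two lists. On the common list, let $\hat k$ maximize $CV$ and let $\tilde k$ minimize $D(\hat s_k)$. Define the price
$$\Pi_n=\frac{D_{\rm com}+n^{-1}}{D_{\rm sep}+n^{-1}}.$$

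### a. The worst case

Let $H^0$ be the bounded measurable functions on $[0,1]$. For $\nu>0$, let $H^\nu$ be the functions whose derivative of order $\lceil\nu\rceil-1$ is Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$.

**Theorem 3.1.** *Assume Conditions 1 and 2, use equispaced knots, and let $p\ge2$ and $0\le\nu\le d$. Put*
$$\gamma=\frac{p-1}{(2d+2)(p-1)+2\nu+1}.$$

(a) *If every $f_i\in H^\nu$, then $P(\Pi_n\le n^{\gamma+\varepsilon})\to1$ for every $\varepsilon>0$.*

(b) *There are fixed $f_1,\dots,f_p\in H^\nu$ and a sequence of sample sizes along which $P(\Pi_n\ge n^{\gamma-\varepsilon})\to1$ for every $\varepsilon>0$.*

### b. Responses with jumps

Assume Condition 3. Let $f_j^-$ and $f_j^+$ be the left and right limits of $f$ on the hyperplane $x_{i(j)}=\theta_j$. With integrals taken over that hyperplane (evaluations if $p=1$), set
$$\rho_j(y)=\begin{cases}y\int\kappa(f_j^-,f_j^+)\,g,&y\ge0,\\ |y|\int\kappa(f_j^+,f_j^-)\,g,&y<0.\end{cases}$$
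Let $c_0=\frac1{24}\sum_i\int\phi_i'(x_i)^2b''(f(x))\,dG(x)$. For $\xi>0$ and $y\in\mathbb R^J$, define
$$\Psi(\xi,y)=\frac{p\sigma^2}{2}\,\xi+\frac1\xi\sum_{j=1}^J\rho_j(y_j)+\frac{c_0}{\xi^2}1\{J=1\}.$$

The lattices of covolume one in $\mathbb R^{J+1}$ carry a unique $SL_{J+1}(\mathbb R)$-invariant probability, the Haar law. For such a lattice $\Lambda$, put
$$M(\Lambda)=\min\{\Psi(\xi,y):(\xi,y)\in\Lambda,\ \xi>0\}.$$
Almost surely the minimum is attained at one point (Lemma 4.6). Call its first coordinate $\xi(\Lambda)$. Write $|z|_{\mathbb Z}$ for the sup-norm distance from $z$ to the nearest integer point, and let $\theta=(\theta_1,\dots,\theta_J)$.

**Theorem 3.2.** *Assume Conditions 1–3, and use $d=0$ with quantile knots. Suppose that*
$$q^{2/(2J-1)}\,|q\theta|_{\mathbb Z}\to\infty\quad\text{as the integer }q\to\infty.\tag{3.1}$$
*Then $P(\hat k=\tilde k)\to1$. Moreover, with $Q=n^{J/(2J+1)}$ and $\Lambda$ Haar distributed,*
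$$\Big(\frac{\hat k}{Q},\ \frac nQD_{\rm com}\Big)\ \xrightarrow{\ d\ }\ \big(\xi(\Lambda),M(\Lambda)\big).$$

Since $2/(2J-1)>1/J$, the Borel–Cantelli lemma gives (3.1) for almost every $\theta$. It also holds if the $\theta_j$ are algebraic and $1,\theta_1,\dots,\theta_J$ are linearly independent over $\mathbb Q$. Indeed, Schmidt [14] proved that then $|q\theta|_{\mathbb Z}\ge q^{-1/J-\varepsilon}$ for every $\varepsilon>0$ and all large $q$.

Write $V_n\asymp_P a_n$ if both $V_n/a_n$ and $a_n/V_n$ are bounded in probability.

**Theorem 3.3.** *Assume Conditions 1–3, and use $d=0$ with quantile knots.*

(a) *If $J=1$, then $n^{2/3}D_{\rm com}$ converges in distribution to $M(\Lambda)$ if and only if $q^2|q\theta|_{\mathbb Z}\to\infty$.*

(b) *If some $\theta_j$ is rational, then $D_{\rm com}\asymp_Pn^{-1/2}$ and $D_{\rm sep}\asymp_Pn^{-1/2}$. In contrast, if all $\theta_j$ are rational and the knots are placed at the population quantiles, both losses are $O_P(n^{-2/3})$.*

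**Corollary 3.4.** *In the same setting, let each component have exactly one jump. Suppose that $\theta$ satisfies (3.1) and that $q^2|q\theta_j|_{\mathbb Z}\to\infty$ for each $j$, as is true for almost every $\theta$. Then*
$$D_{\rm sep}\asymp_Pn^{-2/3},\qquad D_{\rm com}\asymp_Pn^{-(p+1)/(2p+1)}.$$

*Remarks.* 1. All these results also hold when $CV$ is replaced by either Newton–Raphson approximation, (3.9) or (3.10), of [4]. See the end of the proof of Lemma 4.3.

2. Take normal regression with $p=J=1$, constant $\phi_1$, and a level satisfying (3.1). Invariance under $(\xi,y)\mapsto(t\xi,y/t)$ gives
$$n^{2/3}\int(\hat s_{\hat k}-f)^2dG\ \xrightarrow{\ d\ }\ (\sigma^4\beta_1^2)^{1/3}M_0,$$
where $M_0$ is the minimum of $\xi+|y|/\xi$ over the lattice points with $\xi>0$. About two thirds of this law is elementary:
$$P(M_0\le t)=2t^3/\pi^2,\qquad 0<t<3/2.$$
To see this, note that $M_0\le t$ exactly when the region $\{\xi>0,\ |y|\le\xi(t-\xi)\}$, of area $t^3/3$, contains a primitive lattice point. Two points of the region have determinant at most $\xi_1\xi_2(2t-\xi_1-\xi_2)\le(2t/3)^3<1$ in absolute value. So it contains at most one primitive point. By Siegel's formula [15], the mean number of such points is $6/\pi^2$ times the area.

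## 4. Technical Results

Positive constants $c,C$ may change from line to line and do not depend on $n$, $\mathbf k$ or the knots. Norms $\|\cdot\|_r$ refer to Lebesgue measure, and $\|\cdot\|=\|\cdot\|_2$. Let $N=\max_ik_i$, so that $N\asymp\lambda_{\mathbf k}$.

Call the knots *regular* if each cell on axis $i$ has length between $1/(2k_i)$ and $2/k_i$. Let $B_{il}$ be the normalized B-splines on that axis. For a linear functional $T$ on $S_{\mathbf k}$, put $|T|_*=\max_{i,l}k_i|T(B_{il})|$.

Let $s_{\mathbf k}$ minimize $D$ over $S_{\mathbf k}$, and define
$$A(\mathbf k)=D(s_{\mathbf k}),\qquad R(\mathbf k)=A(\mathbf k)+\frac{\sigma^2\lambda_{\mathbf k}}{2n}.$$
Let $R_{\rm sep}$ and $R_{\rm com}$ be the minima of $R$ over the two lists. Let $e_i(k)$ be the squared $L^2[0,1]$ distance from $f_i$ to the splines with $k$ cells on axis $i$. For quantile knots these quantities are random.

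**Lemma 4.1.** *Assume Conditions 1 and 2, and let the knots be regular.*

(a) *If $c\le\omega\le C$, $h\in S_{\mathbf k}$, and $\int hu\omega\,dx=T(u)$ for all $u\in S_{\mathbf k}$, then $\|h\|_\infty\le C|T|_*$.*

(b) *$\|s_{\mathbf k}\|_\infty\le C$, and $A(\mathbf k)\asymp\|f-s_{\mathbf k}\|^2\asymp\sum_ie_i(k_i)$.*

(c) *If $d=0$ and the $f_i$ have bounded variation, the components of $s_{\mathbf k}$ have total variation at most $C$.*

In the next two lemmas we assume Conditions 1 and 2. For quantile knots we also assume Condition 3. Fix $0<\varepsilon\le\alpha$ and abbreviate
$$s=s_{\mathbf k},\qquad R'=R(\mathbf k)+n^{\varepsilon-1},\qquad T_0(u)=\int\{b'(f)-b'(s)\}u\,dG_n.$$

**Lemma 4.2.** *For some $\delta>0$, with probability tending to one, the following hold for all $\mathbf k$ on the separate list. The knots are regular, each cell on axis $i$ contains at most $Cn/k_i$ observations, and for all $h,u\in S_{\mathbf k}$:*

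(a) $\big|\int hu\,b''(s)\,d(G_n-G)\big|\le n^{-\delta}\|h\|\|u\|$;

(b) $|T_0|_*\le n^{-\delta}$ *and* $|T_0(u)|\le n^{-\delta}\sqrt{R'}\,\|u\|$;

(c) $\big|\int\kappa(f,s)\,dG_n-A(\mathbf k)\big|\le n^{-\delta}R'$.

**Lemma 4.3.** *For some $\delta>0$, with probability tending to one, for all $\mathbf k$ on the separate list the estimates exist, are unique, and satisfy*
$$|D(\hat s_{\mathbf k})-R(\mathbf k)|+|l_n(f)-CV(\mathbf k)-R(\mathbf k)|\le Cn^{-\delta}R'.$$

On this event,
$$D_\bullet=(1+o(1))R_\bullet+O(n^{\varepsilon-1}),\qquad \bullet\in\{{\rm sep},{\rm com}\}.\tag{4.1}$$
For equispaced knots, Lemma 4.3 is a version of Lemmas 3.1, 3.3 and 3.6 of [4], and the uniform bound in Lemma 4.1(b) corresponds to Lemma 4.3(a) there. We give full proofs because Lemma 3.6 and the extension to quantile knots are stated in [4] without proof.

For quantile knots, let $G_{ni}$ be the $i$th marginal of $G_n$. Put $\hat\theta_j=G_{n,i(j)}[0,\theta_j]$ and $\tau_n=(\log n)^3/n$. Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability tending to one,
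$$\big|G_{ni}(I)-|I|\big|\le |I|/\log n+\tau_n\quad\text{for all $i$ and all intervals }I.\tag{4.2}$$

**Lemma 4.4.** *Assume Conditions 1–3 and use quantile knots. On the event (4.2), the following hold for $k\le K_n$.*

(a) *For all $i$ and $j$, $\ e_i(k)\le C/k$ and $e_{i(j)}(k)\ge c|k\hat\theta_j|_{\mathbb Z}/k-C\tau_n$.*

(b) *If $k\to\infty$, $a\in\mathbb Z^J$ and $y=k\hat\theta-a\to0$, then*
$$A(k)=k^{-1}\sum_j\rho_j(y_j)+c_0k^{-2}+o(|y|/k+k^{-2})+O(\tau_n).$$

On $\mathbb R\times\mathbb R^J$ define
$$\mathsf a(t)(\xi,y)=(\xi/t,\,t^{1/J}y),\qquad \mathsf u(z)(\xi,y)=(\xi,\,y+\xi z).$$
Then $\mathsf a(t)\mathsf u(z)=\mathsf u(t^{1+1/J}z)\mathsf a(t)$. Let $\mathcal K_\eta$ be the compact set of lattices of covolume one with no nonzero vector shorter than $\eta$. We quote three facts: (a) and (b) are cases of Theorems 1.2 and 3.1 of [10], and (c) is from [2].

**Theorem 4.5.** (a) *If $Z$ has a density, then $\mathsf a(t)\mathsf u(Z)\Gamma$ converges to the Haar law as $t\to\infty$. For each compactly supported continuous test function, the convergence is uniform in $\Gamma\in\mathcal K_\eta$.*

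(b) *Let $B\subset\mathbb R^J$ be a ball. Suppose that $\sup_{z\in B}|\mathsf a(t)\mathsf u(z)w|>1$ for every nonzero $w\in\bigwedge^r\Gamma$, $1\le r\le J$. Then for $\eta\le1$, the proportion of $z\in B$ with $\mathsf a(t)\mathsf u(z)\Gamma\notin\mathcal K_\eta$ is at most $C_J\eta^{1/J^2}$.*

(c) *A Haar lattice misses a measurable set of volume $V$ with probability at most $C_J/V$.*

**Lemma 4.6.** (a) *The set $\mathcal U$ of lattices on which $\Psi$ has a unique minimizer is open and has Haar probability one. The functions $\xi(\cdot)$ and $M(\cdot)$ are continuous on $\mathcal U$. Also $P(M(\Lambda)\ge t)\le Ct^{-2J-1}$ for large $t$.*

(b) *Under the assumptions of Theorem 3.2, the random lattice*
$$\Lambda_n=\mathsf a(Q)\mathsf u(\hat\theta)\mathbb Z^{J+1}=\big\{\big(k/Q,\ Q^{1/J}(k\hat\theta-a)\big):k\in\mathbb Z,\ a\in\mathbb Z^J\big\}$$
*converges in distribution to the Haar law.*

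## 5. Proof of the Main Results

*Proof of Theorem 3.1.* Put $\mu=(2d+2)(p-1)+2\nu+1$. Then $\gamma=(p-1)/\mu>\alpha$ and $p/\mu\le2/3<1-\alpha$. By Lemma 4.1,
$$R(\mathbf k)\asymp\sum_i\{e_i(k_i)+k_i/n\}.\tag{5.1}$$

(a) By (4.1), it suffices to prove $R_{\rm com}\le Cn^\gamma R_{\rm sep}$. Let $\mathbf k$ attain $R_{\rm sep}$, so that $N/n\le CR_{\rm sep}$.

If $N\le n^{1/\mu}$, take $k=\prod_i k_i\le K_n$. Then $e_i(k)\le e_i(k_i)$ and $k\le n^\gamma N$, which proves the bound.

Now let $N>n^{1/\mu}$. Write the best $L^2$ spline approximation to $f_i$ with $k_i$ cells as
$$h(t)=\text{polynomial}+\sum_lv_l(t-l/k_i)_+^d.$$
By scaling, $v_l^2$ is at most $Ck_i^{2d+1}$ times the squared distance of $h$ from the polynomials of degree $d$ on the two cells adjoining $l/k_i$. On those cells $f_i$ is uniformly within $Ck_i^{-\nu}$ of such a polynomial. Also $\|h-f_i\|\le Ck_i^{-\nu}$ [6]. Hence $\sum_l v_l^2\le Ck_i^{2d+1-2\nu}$.

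Let $k\ge N$. Expand $(t-l/k_i)^d$ in the B-splines with $k$ cells, and keep those supported to the right of $l/k_i$. The result differs from $(t-l/k_i)_+^d$ by at most $Ck^{-d}$, and only within distance $C/k$ of $l/k_i$. These neighbourhoods have bounded overlap. Therefore
$$e_i(k)\le2e_i(k_i)+CN^{2d+1-2\nu}k^{-2d-1}.$$
Take $k=\min(\lceil Nn^\gamma\rceil,K_n)$, so that $k/n\le2n^\gamma N/n$. If $k=\lceil Nn^\gamma\rceil$, the last term above is at most
$$CN^{-2\nu}n^{-(2d+1)\gamma}\le Cn^\gamma N/n,$$
because $N>n^{1/\mu}$. If $k=K_n$, it is at most $CN/K_n\le Cn^\gamma N/n$. This proves (a).

(b) Let $\mathcal E$ be the alternating sum of the integer translates of the cardinal B-spline of degree $d$. Its $d$th derivative jumps by $\pm2^{d+1}$ at each integer. The functions $q^{-\nu}\mathcal E(qt)$, $q\ge1$, are bounded in $H^\nu$.

Start with $m_1=a_1=1$. At stage $l$, choose a large $P_l$ with $\log P_l\ge\max(m_l,1/a_l,3)$, and distinct primes $\pi_{l1},\dots,\pi_{lp}\in[P_l,2P_l]$. Set
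$$q_{li}=m_l\pi_{li},\qquad n_l=\lceil P_l^\mu\rceil,\qquad m_{l+1}=m_l\prod_i\pi_{li},\qquad a_{l+1}=1/n_l,$$
and define
$$f_i(t)=\sum_la_lq_{li}^{-\nu}\mathcal E(q_{li}t)\in H^\nu.$$

Fix $l$ and drop it from the notation. The partial sum $F_i$ through stage $l$ is a spline with $q_i$ cells, and $\|f_i-F_i\|_\infty\le C/n$. Hence
$$R_{\rm sep}\le Pn^{-1+o(1)}.$$

If $k\ge P^p$, then $R(k)\ge cP^p/n$. If $k<P^p$, some $\pi_i$ does not divide $k$. Suppose first that $k\ge q_i$. As $k/q_i$ is not an integer, at least a third of the residues $r$ modulo $q_i$ satisfy $|kr/q_i|_{\mathbb Z}\ge1/4$. At least $q_i/4$ of these are not multiples of $\pi_i$.

For each such $r$, the point $r/q_i$ lies in the middle half of one of the $k$ cells and is the only knot of $F_i$ inside that cell. It is not a knot of the earlier stages, so $F_i^{(d)}$ jumps there by $\pm2^{d+1}aq_i^{d-\nu}$. Thus the squared distance from $F_i$ to the splines with $k$ cells is at least
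$$ca^2q_i^{-2\nu}(q_i/k)^{2d+1}.$$
If $k<q_i$, apply this bound to the larger spline space with $2^rk\in[q_i,2q_i)$ cells. This number is still not divisible by the odd prime $\pi_i$.

In both cases the squared distance is at least
$$n^{-o(1)}P^{-2\nu-(2d+1)(p-1)}=P^pn^{-1-o(1)}.$$
The difference $f_i-F_i$ is negligible on this scale. So $R_{\rm com}\ge P^pn^{-1-o(1)}$. Since $P^{p-1}\sim n^\gamma$, (4.1) proves (b). ∎

*Proof of Theorem 3.2.* Let $\Omega_n$ be the event on which (4.2) and Lemma 4.3 hold, with $\varepsilon=\alpha$. Since $Q\ge n^{1/3}$, both $\tau_n$ and $n^{\varepsilon-1}$ are $o(Q/n)$.

Consider any sequence of outcomes in $\Omega_n$, possibly along a subsequence, for which $\Lambda_n\to\Lambda\in\mathcal U$. We make two observations.

First, suppose that points $(k/Q,Q^{1/J}(k\hat\theta-a))$ converge to $(\xi,y)$ with $\xi>0$. Then $k\le K_n$ eventually. Since $n/Q=Q^{1+1/J}$, Lemma 4.4(b) gives
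$$(n/Q)R(k)\to\Psi(\xi,y).\tag{5.2}$$

Second, suppose that $(n/Q)R(k)$ stays bounded. Take $a$ nearest to $k\hat\theta$, and let $(\xi_n,y_n)$ be the corresponding point of $\Lambda_n$. By (5.1) and Lemma 4.4(a), $\xi_n+|y_n|/\xi_n$ is bounded. The nonzero points of $\Lambda_n$ stay away from the origin, so $\xi_n$ stays away from zero. Thus every subsequence has a further subsequence converging to a point of $\Lambda$ to which (5.2) applies.

Let $k_n$ correspond to the point of $\Lambda_n$ that converges to the minimizer of $\Psi$ on $\Lambda$. Distinct points of $\Lambda_n$ cannot have the same limit. Hence
$$(n/Q)R(k_n)\to M(\Lambda)<\liminf_n\ \min_{k\ne k_n}(n/Q)R(k).$$
By Lemma 4.3, eventually $\hat k=\tilde k=k_n$, and $(\hat k/Q,nD_{\rm com}/Q)\to(\xi(\Lambda),M(\Lambda))$.

Now let $\mathcal C\subset\mathcal U$ be compact. By the subsequence argument just given, on $\Omega_n\cap\{\Lambda_n\in\mathcal C\}$ we have $\hat k=\tilde k$ for large $n$, and
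$$(\hat k/Q,\ nD_{\rm com}/Q)-(\xi(\Lambda_n),M(\Lambda_n))\to0$$
uniformly. By Lemma 4.6, $\mathcal C$ can be chosen to make $\liminf P(\Lambda_n\in\mathcal C)$ arbitrarily close to one. The continuous mapping theorem finishes the proof. ∎

*Proof of Theorem 3.3.* Fix $j$ and a fraction $a/q$, and put $\Delta=|\hat\theta_j-a/q|$. Suppose $k\le1/(2q\Delta)$. A fraction with denominator $k$ either equals $a/q$ or is at least $1/(kq)\ge2\Delta$ away from it. In either case it is at least $\Delta$ away from $\hat\theta_j$, so $|k\hat\theta_j|_{\mathbb Z}/k\ge\Delta$. For larger $k$ we have $k/n\ge1/(2nq\Delta)$. By (5.1) and Lemma 4.4(a),
$$R_{\rm com}\ge R_{\rm sep}\ge c\min\{\Delta,\ 1/(nq\Delta)\}-C\tau_n.\tag{5.3}$$
Also $\sqrt n(\hat\theta_j-\theta_j)$ converges in law to $Z\sim N(0,\theta_j(1-\theta_j))$.

(a) Sufficiency is Theorem 3.2. If the condition fails, there are integers $a$ and $q\to\infty$ with $q^2(q\theta-a)\to z_0\in\mathbb R$. Take $n=q^6$. Then $\sqrt n\Delta\to|Z+z_0|$ in law, so $n^{2/3}\Delta\to\infty$ in probability. Moreover $n^{2/3}/(nq\Delta)=1/(\sqrt n\Delta)$. By (5.3) and (4.1), along this sequence and for $t\ge1$,
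$$\liminf P(n^{2/3}D_{\rm com}\ge t)\ge P(|Z+z_0|<c/t)\ge c'/t.$$
Since $P(M(\Lambda)\ge t)\le Ct^{-3}$ for large $t$, convergence to $M(\Lambda)$ is impossible.

(b) Take $a/q=\theta_j$ in (5.3) for the lower bounds, and $k=\lceil\sqrt n\rceil$ in Lemma 4.4(a) for the upper bounds. Population quantiles are equispaced. If all $\theta_j$ are rational, take for $k$ a multiple of their common denominator with $k\asymp n^{1/3}$. Every jump then lies at a knot, so $e_i(k)\le Ck^{-2}$. In each case (5.1) and (4.1) give the claim. ∎

*Proof of Corollary 3.4.* The second claim is Theorem 3.2 with $J=p$. By (5.1), $R_{\rm sep}\asymp\sum_i\min_k\{e_i(k)+k/n\}$. The $i$th summand is $2R_{\rm com}$ for univariate normal regression with response $f_i$ and $\sigma=1$. Theorem 3.2 and (4.1) show that it is $\asymp_Pn^{-2/3}$. Apply (4.1) once more. ∎

## 6. Proof of the Results in Section 4

We decompose additive functions as $h=\sum_i h_i(x_i)$ with $\int h_i=0$ for $i\ge2$. Then $\|h_i\|_r\le2\|h\|_r$ for $1\le r\le\infty$. For regular knots, the coefficient in $h_i$ of a B-spline that is nonzero on a cell $I$ is at most $C\sup_I|h_i|\le C'|I|^{-1}\int_I|h_i|$; see [6]. In particular,
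$$\|h\|_\infty^2\le CN\|h\|^2,\qquad h\in S_{\mathbf k}.\tag{6.1}$$

*Proof of Lemma 4.1.* (a) The coefficient bound gives $|T(u)|\le C|T|_*\|u\|_1$. Taking $u=h$ yields $\|h\|\le C|T|_*$. Since $h-h_i$ does not depend on $x_i$,
$$k_i\Big|\int h_iB_{il}\,\omega\,dx\Big|\le|T|_*+C\|h-h_i\|_1\le C|T|_*.$$
The matrix $(k_i\int B_{il}B_{il'}\omega\,dx)_{l,l'}$ is banded and has spectrum in $[c,C]$. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in its size [7]. Hence $\|h_i\|_\infty\le C|T|_*$.

(b) For bounded $u$, strict convexity gives $\kappa(u,v)\ge c|v|-C$. So $s=s_{\mathbf k}$ exists and is unique, and $D(s)\le D(0)$ gives $\|s\|_1\le C$.

Condition 1 implies $\kappa(u+z,v+z)\le e^{C|z|}\kappa(u,v)$. Changing the first argument within a bounded set changes $\kappa(u,v)$ by $O(1+|v|)$. Thus
$$\kappa(u',v+z)\le C_L\{1+\kappa(u,v)\}\qquad\text{if }|u|,|u'|,|z|\le L.\tag{6.2}$$

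Write $s=h(x_1)+r(x')$, where $x'=(x_2,\dots,x_p)$ and $\int r=0$. Among the splines on the first axis, $h$ minimizes $\int F(t,h(t))\,dt$, where
$$F(t,z)=\int\kappa\big(f(t,x'),z+r(x')\big)g(t,x')\,dx'.$$
By Markov's inequality, some $t_0$ has $|h(t_0)|+F(t_0,h(t_0))\le C$. Together with (6.2) and $\|r\|_1\le C$, this gives
$$c|z|-C\le F(t,z)\le\Phi(|z|)$$
for a finite increasing function $\Phi$ that does not depend on the knots. We can therefore fix $L$ so that every cell with $\sup_I|h|>L$ satisfies
$$\int_IF(t,h(t))\,dt\ge|I|\big\{\Phi(0)+c\sup_I|h|\big\}.$$

Let $W$ be a maximal run of consecutive cells with $\sup_I|h|>L$. Set to zero the coefficients of all B-splines supported in $W$. Any other B-spline that is nonzero on $W$ is nonzero on an adjoining cell, so its coefficient is at most $CL$. The modified spline equals $h$ off $W$. On $W$ it is bounded by $CL$ and vanishes outside at most $2d$ cells. Minimality of $h$ gives
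$$c\sum_{I\subset W}|I|\sup_I|h|\le2d\,\Phi(CL)\max_I|I|.$$
By regularity, $\sup_W|h|\le C$. Treating each axis in this way bounds $s$.

It follows that $A\asymp\|f-s\|^2\ge\sum_i e_i(k_i)$. The Lebesgue projection of $f$ on $S_{\mathbf k}$ has squared error $\sum_i e_i(k_i)$ and is bounded by (a). Comparing with it gives $A\le C\sum_i e_i(k_i)$.

(c) The value $z_I$ of $h$ on a cell solves $\int_I\partial_zF(t,z_I)\,dt=0$. For bounded $z$ we have $\partial_z^2F\ge c$ and
$$|\partial_zF(t,z)-\partial_zF(t',z)|\le C\big(|t-t'|+|f_1(t)-f_1(t')|\big).$$
So adjacent cells satisfy $|z_I-z_{I'}|\le C(|I|+|I'|+\operatorname{osc}_{I\cup I'}f_1)$. Sum over the cells. The other axes are treated alike. ∎

*Proof of Lemma 4.2.* We use the matrix Bernstein inequality [18] in the following form. Let $\psi$ be a nonrandom vector of Lebesgue-orthonormal functions with $|\psi(x)|^2\le L$, and let $\omega$ be nonrandom and bounded. Then for $0<t<1$,
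$$P\Big\{\Big\|\int\psi\psi^{\top}\omega\,d(G_n-G)\Big\|_{\rm op}>t\Big\}\le2L\exp(-cnt^2/L).\tag{6.3}$$
By the score equation for $s$, we may replace $G_n$ by $G_n-G$ in $T_0$.

*Equispaced knots.* Here $s$ is nonrandom. Take an orthonormal basis $(\psi_r)$ of $S_{\mathbf k}$. By (6.1), $\sum_r\psi_r^2\le CN$, so (6.3) gives (a). The summands of $T_0(\psi_r)$ are bounded by $C\sqrt N$, and their variances, summed over $r$, are at most $CNA$. The scalar Bernstein inequality and a union bound now give the cell counts, together with
$$|T_0|_*\le C\log n\,\sqrt{N/n},\qquad \sum_rT_0(\psi_r)^2\le C(\log n)^2\Big(\frac{NA}n+\frac{N^2}{n^2}\Big),$$
$$\Big|\int\kappa(f,s)\,d(G_n-G)\Big|\le C\log n\,\big(\sqrt{A/n}+1/n\big).$$
Parts (b) and (c) follow from
$$N/n\le n^{-\alpha},\qquad N/n\le CR',\qquad \sqrt{R'/n}\le n^{-\varepsilon/2}R'.\tag{6.4}$$

*Quantile knots.* The cell counts hold by definition, and regularity follows from (4.2). Let $V$ be the additive step functions on a fixed fine grid with $N_0=\lceil n^{1-\varepsilon/2}\rceil$ equal cells per axis. With probability tending to one, each fine cell on each axis contains at most $Cn/N_0$ observations, and
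$$\Big|\int_Buu'\,d(G_n-G)\Big|\le Cn^{-\varepsilon/5}\|u\|\|u'\|\tag{6.5}$$
for all $u,u'\in V$ and all products of intervals $B$.

To prove (6.5), apply (6.3) to the polynomially many boxes with corners on a grid of mesh $n^{-2}$. Any box lies between two such boxes whose difference has volume $O(n^{-2})$. Monotonicity and (6.1) give (6.5) when $u=u'$, and polarization gives the general case.

Put $[u]=\|u\|$ for $u\in S_{\mathbf k}$, and $[f-s]=\sqrt{R'}$. For either kind of $u$, define $u^\circ\in V$ by evaluating $u$ at the midpoints of the fine cells. The squared oscillations of the components over the fine cells sum to at most $CN\|u\|^2$ if $u\in S_{\mathbf k}$. They sum to at most $C$ if $u=f-s$, by Lemma 4.1(c). Dividing by $N_0$ gives, in both cases,
$$\int(u-u^\circ)^2\,d(G_n+G)\le Cn^{-\varepsilon/2}[u]^2.$$
Hence (6.5) extends to these functions, with $[u][u']$ on the right. In particular $\int u^2\,d(G_n+G)\le C[u]^2$.

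Let $\omega$ be a fixed locally Lipschitz function of $(f,s)$. The components of $f$ and $s$ have uniformly bounded variation. So for $L\ge1$, $\omega$ is uniformly within $C/L$ of a bounded function that is constant on each of at most $CL^p$ boxes. Therefore
$$\Big|\int uu'\omega\,d(G_n-G)\Big|\le C(L^pn^{-\varepsilon/5}+L^{-1})[u][u'].$$
Take $L=n^{\varepsilon/(10p)}$ and $\delta<\varepsilon/(10p)$. The four required inequalities come from the weights
$$b''(s),\qquad b'(f)-b'(s),\qquad \frac{b'(f)-b'(s)}{f-s},\qquad \frac{\kappa(f,s)}{(f-s)^2},$$
used respectively with the pairs $(h,u)$, $(B_{il},B_{il})$, $(f-s,u)$ and $(f-s,f-s)$. For the second pair, note that $B_{il}^2=B_{il}$ when $d=0$. ∎

*Proof of Lemma 4.3.* Condition on covariates for which Lemma 4.2 holds, and take $\delta\le\varepsilon/4$. Drop the index $\mathbf k$. Define
$$\langle h,u\rangle=\int hu\,b''(s)\,dG,\qquad \langle h,u\rangle_n=\int hu\,b''(s)\,dG_n.$$
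Let $K$ be the reproducing kernel of $S$ for the second inner product. Then $K(x,x)\le CN$ and $\int K(x,x)b''(s)\,dG_n=\lambda$. Also $\int(f-s)^2dG_n\le CR'$ by Lemma 4.2(c).

*Step 1: the noise.* Put $\eta_m=Y_m-b'(f(X_m))$ and
$$T_1(u)=n^{-1}\sum_m\eta_mu(X_m),$$
$$W=n^{-2}\sum_{m,m'}\eta_m\eta_{m'}K(X_m,X_{m'}),\qquad W_0=n^{-2}\sum_m\eta_m^2K(X_m,X_m).$$
Both $W$ and $W_0$ have conditional mean
$$\frac{\sigma^2}n\int K(x,x)b''(f)\,dG_n=\frac{\sigma^2\lambda}n+O\Big(\frac Nn\sqrt{R'}\Big).$$

Whittle's inequalities [20] bound every $L^r$ norm of a centered linear or quadratic form in the $\eta_m$ by $C_r$ times the Euclidean norm of its coefficients. That norm is $O(\sqrt{N/n})$ for $k_iT_1(B_{il})$, $O(\sqrt{R'/n})$ for $T_1(f-s)$, and $O(\sqrt N/n)$ for $W$ and $W_0$. Take $r$ large and use (6.4) and a union bound. With probability tending to one, for all $\mathbf k$,
$$|T_1|_*\le n^{-\delta},\qquad |T_1(f-s)|+|W-\sigma^2\lambda/n|+|W_0-\sigma^2\lambda/n|\le Cn^{-\delta}R'.\tag{6.6}$$
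We may also assume $\max_m|\eta_m|\le n^\delta$ and $\sum_m\eta_m^2\le Cn$.

*Step 2: existence.* Define $H:S\to S$ by $\langle Hh,u\rangle=\langle h,u\rangle-\langle h,u\rangle_n$. Its $L^2$ operator norm is at most $Cn^{-\delta}$. Its $L^\infty$ operator norm is at most $C$, by Lemma 4.1(a) and the cell counts. By (6.1),
$$\|H^r\|_{\infty\to\infty}\le\min\{C^r,\ C\sqrt N(Cn^{-\delta})^r\}.$$
Use the first bound for $r\le1/\delta$ and the second for larger $r$. This shows that $(I-H)^{-1}=\sum_r H^r$ is uniformly bounded on $L^\infty$. With Lemma 4.1(a) we obtain
$$\langle h,\cdot\rangle_n=T\quad\Longrightarrow\quad\|h\|_\infty\le C|T|_*.\tag{6.7}$$

Let $r(h)=b'(s+h)-b'(s)-b''(s)h$. The likelihood equation for $s+h$ is
$$\langle h,u\rangle_n=T_0(u)+T_1(u)-\int r(h)u\,dG_n,\qquad u\in S.\tag{6.8}$$
Deleting observation $m$ subtracts $n^{-1}\{Y_m-b'((s+h)(X_m))\}u(X_m)$ from the right side. For bounded $h$, this functional has $|\cdot|_*$ norm at most $Cn^\delta N/n$ and Lipschitz constant $CN/n$ in $h$. The remainder functional has norm at most $C\|h\|_\infty^2$, and Lipschitz constant $Ct$ on $\{\|h\|_\infty\le t\}$ for $t\le1$.

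By (6.7), each of the $n+1$ equations is thus the fixed-point equation of a contraction of $\{\|h\|_\infty\le C_1n^{-\delta}\}$, for a suitable $C_1$. All the estimates exist and lie uniformly within $C_1n^{-\delta}$ of $s$. Deleting one point changes $\langle u,u\rangle_n$ by only $O(N/n)\|u\|^2$. So all the likelihoods are strictly concave, and the estimates are unique.

*Step 3: the loss.* Let $\hat h=\hat s-s$, and define $h^*$ by $\langle h^*,\cdot\rangle_n=T_1$. Then $\langle h^*,h^*\rangle_n=W\le CR'$. From (6.8),
$$\|\hat h-h^*\|\le Cn^{-\delta}(\sqrt{R'}+\|\hat h\|).$$
Hence both $\langle\hat h,\hat h\rangle$ and $\langle\hat h,\hat h\rangle_n$ equal $\sigma^2\lambda/n+O(n^{-\delta}R')$. The score equations for $s$ and $\hat s$ give the identities
$$D(\hat s)=A+\int\kappa(s,\hat s)\,dG,$$
$$l_n(f)-l_n(\hat s)=\int\kappa(f,s)\,dG_n+T_1(f-s)-\int\kappa(\hat s,s)\,dG_n.$$
Taylor expansion now yields
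$$D(\hat s)=R+O(n^{-\delta}R'),\qquad l_n(f)-l_n(\hat s)=A-\frac{\sigma^2\lambda}{2n}+O(n^{-\delta}R').\tag{6.9}$$

*Step 4: the criterion.* Put $\Delta_m=\hat s-\hat s_m$ and $\tilde\eta_m=Y_m-b'(\hat s_m(X_m))$. Subtracting the likelihood equations gives
$$\int\{b'(\hat s)-b'(\hat s_m)\}u\,dG_n=n^{-1}\tilde\eta_mu(X_m),\qquad u\in S.$$
The expression in braces is $b''(s)\Delta_m(1+O(n^{-\delta}))$. Hence $\|\Delta_m\|\le C|\tilde\eta_m|\sqrt N/n$, and then
$$\|\Delta_m-n^{-1}\tilde\eta_mK(\cdot,X_m)\|\le Cn^{-\delta}|\tilde\eta_m|\sqrt N/n.$$
The $m$th summands of $l_n(\hat s)$ and $CV$ differ by $\tilde\eta_m\Delta_m(X_m)+O(\Delta_m(X_m)^2)$. By (6.1),
$$l_n(\hat s)-CV=n^{-2}\sum_m\tilde\eta_m^2\{K(X_m,X_m)+O(n^{-\delta}N)\}.\tag{6.10}$$
Since $|\tilde\eta_m-\eta_m|\le C(|f-s|(X_m)+n^{-\delta})$, the Cauchy–Schwarz inequality gives
$$n^{-1}\sum_m|\tilde\eta_m^2-\eta_m^2|\le C(\sqrt{R'}+n^{-\delta}).$$
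By (6.4), the right side of (6.10) is $W_0+O(n^{-\delta}R')$. Together with (6.6) and (6.9), this proves the lemma.

The two approximations in [4] also have the form (6.10), with $\hat s$ in place of $\hat s_m$ in the residuals. Indeed, they use the kernel for the weight $b''(\hat s)=b''(s)(1+O(n^{-\delta}))$, and the second has an extra factor $1+O(N/n)$. This justifies Remark 1. ∎

*Proof of Lemma 4.4.* By (4.2), all cells have length $(1+o(1))/k$. Also the $l$th knot $t$ on axis $i(j)$, including the endpoints for $l=0,k$, satisfies
$$\theta_j-t=(1+o(1))(\hat\theta_j-l/k)+O(\tau_n).\tag{6.11}$$

(a) The upper bound follows from bounded variation. In a fixed neighbourhood of $\theta_j$, values of $f_{i(j)}$ on opposite sides differ by at least $|\beta_j|/2$. So $e_{i(j)}(k)$ is at least a constant times the distance from $\theta_j$ to the nearest knot. Apply (6.11).

(b) Let $t_j$ be the knot of index $a_j$ on axis $i(j)$. Let $f^\circ$ be $f$ with each $\theta_j$ replaced by $t_j$. Then $f^\circ-\phi\in S_k$, where $\phi=\sum_i\phi_i$.

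Put $\zeta=|y|/k+k^{-2}+\tau_n$, and note that $k\zeta\to0$. The functions $f$ and $f^\circ$ differ only on the slabs between $t_j$ and $\theta_j$, whose volume is $O(\zeta)$.

Let $s^\circ$ be the projection of $f^\circ$ on $S_k$ in $L^2(w\,dx)$, where $w=b''(f)g$. Some member of $S_k$ is uniformly within $C/k$ of $f^\circ$, so Lemma 4.1(a) gives $\|f^\circ-s^\circ\|_\infty\le C/k$. Hence $A(k)\le D(s^\circ)\le C\zeta$. By Lemma 4.1(b) and (6.1), $\|s_k-s^\circ\|_\infty^2\le Ck\zeta\to0$.

Both $h=s_k$ and $h=s^\circ$ are therefore uniformly within $o(1)$ of $f^\circ$. Splitting the integral into the slabs and their complement gives, for both,
$$D(h)=\int\kappa(f,f^\circ)\,dG+\big(\tfrac12+o(1)\big)\int(f^\circ-h)^2w\,dx+o(\zeta).$$
Since $s_k$ minimizes the left side and $s^\circ$ minimizes the last integral,
$$A(k)=\int\kappa(f,f^\circ)\,dG+\tfrac12\min_{h\in S_k}\int(\phi-h)^2w\,dx+o(\zeta).\tag{6.12}$$
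The slabs overlap in volume $O(\zeta^2)$. So the first term is $\sum_j\rho_j(\theta_j-t_j)+o(\zeta)$. By (6.11), this is $k^{-1}\sum_j\rho_j(y_j)+o(\zeta)+O(\tau_n)$.

For the second term, set $u_i(t)=\phi_i'(\bar t)(t-\bar t)$, where $\bar t$ is the midpoint of the cell containing $t$. Modulo $S_k$, we have $\phi=\sum_i u_i+o(1/k)$ uniformly. Let $\bar w$ be the average of $w$ over each product of cells. Then $\|w-\bar w\|\to0$.

In $L^2(\bar w\,dx)$, the $u_i$ are orthogonal to each other and to $S_k$. Since $|u_i|\le C/k$, replacing $\bar w$ by $w$ changes their mutual inner products by $o(k^{-2})$. It changes their inner products with $h\in S_k$ by $o(k^{-1})\|h\|$. The second term of (6.12) is thus
$$\tfrac12\sum_i\int u_i^2\bar w\,dx+o(k^{-2})=(c_0+o(1))k^{-2}.\qquad∎$$

*Proof of Lemma 4.6.* (a) We have $\Psi\ge c(\xi+|y|/\xi)$. So a sublevel set of $\Psi$, with an open ball about the origin removed, is compact in $\{\xi>0\}$. Near any given lattice, only finitely many continuously moving points can therefore compete for the minimum. This proves attainment, openness and continuity.

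For full measure, fix distinct nonzero $v,v'\in\mathbb Z^{J+1}$. It suffices to show that the matrices $\mathsf g\in SL_{J+1}(\mathbb R)$ for which $\Psi(\mathsf gv)$ and $\Psi(\mathsf gv')$ are defined and equal form a null set.

If $v'=tv$, then $t>0$ and $t\ne1$. The equation $\Psi(t\xi,ty)=\Psi(\xi,y)$ holds for at most one value of $\xi$, which gives a null set.

Otherwise, choose a linear form $\ell$ with $\ell(v)=0$ and $\ell(v')=1$. The matrices $\mathsf g(I+tv\ell)$ send $v$ to $\mathsf gv$ and $v'$ to $\mathsf gv'+t\mathsf gv$. Along this line, $\Psi$ is piecewise of the form $p\sigma^2\xi/2+a_0+a_1/\xi+a_2/\xi^2$, so it takes each value finitely often. Fubini's theorem and right invariance of Haar measure again give a null set.

For small $c$ and large $t$, the set $\{\Psi<t\}$ contains $\{ct\le\xi\le2ct,\ |y|\le c^2t^2\}$. The tail bound follows from Theorem 4.5(c).

(b) *Reduction to a Gaussian shift.* The vector $n\hat\theta$ is a sum of independent copies of the vector of indicators of the events $\{x_{i(j)}\le\theta_j\}$. Since $g>0$, every coordinate unit vector is a difference of two values that this vector takes with positive probability. The local limit theorem on $\mathbb Z^J$ therefore applies.

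Let $U$ be uniform on $[-\frac12,\frac12]^J$ and independent of the data. By that theorem and Scheffé's lemma, $\sqrt n(\hat\theta+U/n-\theta)$ converges in total variation to a nondegenerate Gaussian vector $Z$. Adding $U/n$ to $\hat\theta$ multiplies $\Lambda_n$ by $\mathsf u(U/Q)$, which tends to the identity. It thus suffices to study
$$\mathsf a(Q)\mathsf u(\theta+Z/\sqrt n)\mathbb Z^{J+1}=\mathsf a(t_n)\mathsf u(Z)\Gamma_n,$$
where
$$Q_0=n^{J/(2J+2)},\qquad t_n=Q/Q_0,\qquad \Gamma_n=\mathsf a(Q_0)\mathsf u(\theta)\mathbb Z^{J+1}.$$

*The Diophantine condition.* Let $\ell_n$ be the sup-norm length of a shortest nonzero vector of $\Gamma_n$, and let $L_n=n^{1/(2J+1)}$. Then
$$t_n^{1/J}\ell_n=\min_{(q,a)\ne0}\max\big\{|q|L_n^{-(2J-1)/2},\ L_n|q\theta-a|_\infty\big\}\to\infty.\tag{6.13}$$
Indeed, if this minimum were bounded along a subsequence, there would be positive integers $q$ with $|q\theta|_{\mathbb Z}\to0$ and $q^{2/(2J-1)}|q\theta|_{\mathbb Z}$ bounded. Condition (3.1) excludes $\theta\in\mathbb Q^J$, so these $q$ tend to infinity. That contradicts (3.1).

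*Nondivergence.* Fix $t\ge1$ and put $t_n'=t_n/t$. Let $\mathsf e$ be the first coordinate vector. For $1\le r\le J$, write $w\in\bigwedge^r\mathbb R^{J+1}$ as $\mathsf e\wedge w'+w''$, where $w'$ and $w''$ involve only the last $J$ coordinates. Then
$$\mathsf u(z)w=\mathsf e\wedge w'+(z\wedge w'+w'').$$
The two terms are orthogonal eigenvectors of $\mathsf a(t_n')$, and the second has eigenvalue $(t_n')^{r/J}$. Since $w'$ has degree less than $J$, the quantity $\sup_{|z|\le1}|z\wedge w'+w''|$ is a norm of $w$. Hence
$$\sup_{|z|\le1}|\mathsf a(t_n')\mathsf u(z)w|\ge c\,(t_n')^{r/J}|w|.$$
Expansion in a Minkowski-reduced basis shows that $|w|\ge c\ell_n^r$ for nonzero $w\in\bigwedge^r\Gamma_n$. By (6.13), Theorem 4.5(b) applies for large $n$ to every ball containing the unit ball.

Given $\varepsilon>0$, choose first a large ball and then a small $\eta$, both independent of $t$. Since $Z$ has a bounded density, we can arrange that
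$$\limsup_nP\{\mathsf a(t_n')\mathsf u(Z)\Gamma_n\notin\mathcal K_\eta\}\le\varepsilon.\tag{6.14}$$

*Equidistribution.* Let $Z'$ be an independent copy of $Z$. The vector $Z+(t_n')^{-1-1/J}Z'$ converges to $Z$ in total variation, and
$$\mathsf a(t_n)\mathsf u\big(Z+(t_n')^{-1-1/J}Z'\big)\Gamma_n=\mathsf a(t)\mathsf u(Z')\big[\mathsf a(t_n')\mathsf u(Z)\Gamma_n\big].$$
Let $\varphi$ be a compactly supported continuous function on the space of lattices, with Haar mean $\bar\varphi$. Conditioning on $Z$ and using (6.14), we get
$$\limsup_n|E\varphi(\Lambda_n)-\bar\varphi|\le2\varepsilon\|\varphi\|_\infty+\sup_{\Gamma\in\mathcal K_\eta}|E\varphi(\mathsf a(t)\mathsf u(Z')\Gamma)-\bar\varphi|.$$
Let $t\to\infty$, using Theorem 4.5(a), and then let $\varepsilon\to0$. ∎
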